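# Programming under Uncertainty: When Is the Equivalent Convex Program Separable?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage linear program with simple recourse and random right-hand side reduces to a separable convex program, whatever the distribution. We determine all fixed recourse structures with this property, allowing auxiliary variables and separable convex constraints. They are those whose second-stage cost is a linear function plus a nonnegative combination of absolute values of linear forms. For every other structure, some infinitely differentiable density admits no separable equivalent of any size.

We then find the cost of an approximate reduction. Suppose that the second stage is always feasible, and that the density has compact support, is of class $C^\beta$, and is positive near the polytope of tenders under consideration. The worst-case number of univariate terms needed for accuracy $\varepsilon$ is $\varepsilon^{-\gamma+o(1)}$, where
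$$\gamma=\max\Big\{0,\ \frac{\kappa}{\kappa+1+\beta}-\frac12\Big\}$$
and $\kappa$ is an integer determined by the second stage. Under the same assumptions, $\varepsilon^{-o(1)}$ terms suffice if convex functions of two variables are allowed.

## I. INTRODUCTION

We study the problem

$$
(1)\qquad
\begin{array}{ll}
\text{Minimize} & cx+E\{\min qy\}\\
\text{subject to} & Ax=b,\quad Tx+My=\xi,\quad x\ge0,\quad y\ge0 ,
\end{array}
$$

in which only $\xi\in\mathbb R^m$ is random. We assume that $\xi$ has a finite mean, that $M$ has rank $m$, and that the second stage is never unbounded. Put $\mathcal C=\{My\mid y\ge0\}$ and

$$
(2)\qquad \varphi(t)=\min\{qy\mid My=t,\ y\ge0\},\qquad Q(\chi)=E\,\varphi(\xi-\chi).
$$

On $\mathcal C$, the function $\varphi$ is a maximum of finitely many linear forms. The equivalent convex program of Wets [1] minimizes $cx+Q(Tx)$ over the first-stage constraints. Its nonlinear part is $Q$, a function of the *tender* $\chi=Tx$.

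Wets sought structures for which this program falls into a familiar class. For $M=(I,-I)$, his *complete problem*, now called simple recourse, it is separable for every distribution [1, 2]. He closed by observing that several other structures lead to the same class. We ask how far this extends.

(3) **Definition:** A *$d$-separable program of size $N$* is a problem

$$
f(\chi)=\inf_z\{\ell_0(\chi,z)\mid L(\chi,z)=0,\ \ g_j(\ell_j(\chi,z))\le \ell'_j(\chi,z),\ j=1,\dots,N\},
$$

where $L,\ell_0,\ell_j,\ell'_j$ are affine and each $g_j:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex. When $d=1$ we say *separable*. Given a polytope $X$ on which $Q$ is finite, $N_d(\varepsilon)$ is the least size of such a program with $|f-Q|\le\varepsilon$ on $X$.

The polytope $X$ always has interior points. Any program whose objective and constraints are sums of univariate convex functions can be put in the form (3). The values of such programs are closed under sums, finite maxima, affine substitution and partial minimization. The sizes add, apart from one extra inequality for each term of a maximum.

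Auxiliary variables matter. Take $\varphi(t)=\max(0,-t_1,\dots,-t_m)$ and $\xi_i=\zeta_0-\zeta_i$, with independent standard Gumbel variables $\zeta_i$. The classical logit formula gives
$$Q(\chi)=\log\Big(1+\sum e^{\chi_i}\Big)=\min_z\Big\{z-1+e^{-z}+\sum e^{\chi_i-z}\Big\}.$$
Thus a separable equivalent may exist even though the formula for $\varphi$ does not suggest one.

By a *PL function* we mean a continuous, positively homogeneous function with finitely many linear pieces. It need not be convex.

(4) **Definition:** The function $\varphi$ is *simple* if $\varphi(t)=a_0t+\sum c_j|a_jt|$ on $\mathcal C$, with all $c_j\ge0$. When $\mathcal C=\mathbb R^m$, the *order* $\kappa$ of $\varphi$ is the least $k\ge1$ such that $\varphi$ is a finite sum of PL functions, each depending on at most $k$ linear forms.

(5) **Definition:** Let $\beta\ge0$ be an integer. A density is *$\beta$-admissible* for $X$ if it has compact support, is of class $C^\beta$, and is positive on a neighborhood of $X$.

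Section II shows that a separable equivalent exists for every distribution exactly when $\varphi$ is simple. For $\mathcal C=\mathbb R^m$, it also shows that (1) cannot in general be rewritten with bounded first-stage variables and recourse problems of fewer than $\kappa$ rows. Section III shows that, for $\mathcal C=\mathbb R^m$ and $\beta$-admissible densities, the worst-case growth of $N_1(\varepsilon)$ is $\varepsilon^{-\gamma+o(1)}$, where

$$
(6)\qquad \gamma=\max\Big\{0,\ \frac{\kappa}{\kappa+1+\beta}-\frac12\Big\}.
$$

Separable bounds and approximations for recourse problems were developed in [3, 4, 5]. To our knowledge, neither the classification nor the rate (6) was known. Obstructions to lifting a convex set over small cones appear in [6, 7, 8], where they come from its faces. Scheiderer [9] obtains second-order cone lifts for smooth semialgebraic bodies of positive curvature. Here the functions $g_j$ are arbitrary.

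Our question is a convex analogue of Hilbert's thirteenth problem. The lower bounds use the entropy method of Vitushkin and Kolmogorov [10], together with a rounding of lifts in the spirit of Rothvoss [11]. The upper bound uses Kolmogorov's device of addressing small cubes by sums of univariate functions [12], and a hyperbolic cross expansion [13].

Throughout, the problem and $X$ are fixed as $\varepsilon\to0$, and implied constants may depend on them.

## II. THE PROBLEMS WITH A SEPARABLE EQUIVALENT

### A. Corners

Call a PL function $\psi$ on $\mathbb R^k$ *essential* if the distribution $\partial_{v_1}\cdots\partial_{v_r}\psi$ is nonzero for every list of nonzero vectors $v_1,\dots,v_r$. Related criteria for decomposing piecewise linear functions are given in [14].

(7) **Lemma:** *If $k\ge2$ and $\psi$ is not essential, then $\psi$ is a sum of PL functions of at most $k-1$ linear forms each.*

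Use induction on the length $r$ of an annihilating list. The case $r=1$ is clear. For $r\ge2$, put $D=\partial_{v_2}\cdots\partial_{v_r}$ and
$$\psi_1(t)=\lim_{\lambda\to\infty}[\psi(t+\lambda v_1)-\psi(\lambda v_1)].$$
The limit is locally uniform, and $\psi_1$ is the directional derivative of $\psi$ at $v_1$. It is PL and satisfies $\psi_1(t+\mu v_1)=\psi_1(t)+\mu\psi(v_1)$. Hence it is a linear function plus a function of $k-1$ forms. Since $D\psi$ is invariant under translation along $v_1$, we have $D\psi_1=D\psi$. The induction hypothesis applies to $\psi-\psi_1$. ∎

We say that $\varphi$ has a *corner of dimension $k$* at $t^\circ\in\operatorname{int}\mathcal C$ if, in suitable linear coordinates $t=(t',t'')\in\mathbb R^k\times\mathbb R^{m-k}$,
$$\varphi(t^\circ+t)=\psi(t')+\text{an affine function}$$
for small $t$, with $\psi$ essential. By homogeneity, $t^\circ$ may be replaced by any positive multiple.

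(8) **Proposition:** *If $\varphi$ is not simple, it has a corner of dimension $2$. If $\mathcal C=\mathbb R^m$ and $\kappa\ge2$, it has a corner of dimension $\kappa$.*

Let $\mathcal H$ be the finite set of hyperplanes across which the gradient of $\varphi$ jumps somewhere in $\operatorname{int}\mathcal C$. For $H\in\mathcal H$, let $a_H$ be a unit normal and let $J_H\ge0$ be the jump of the normal derivative. The function $J_H$ is constant on each cell cut out in $H\cap\operatorname{int}\mathcal C$ by the other hyperplanes.

If every $J_H$ is constant, then $\varphi-\frac12\sum J_H|a_Ht|$ has no jumps, so $\varphi$ is simple. Otherwise some $J_H$ differs on two adjacent cells. Take $t^\circ$ in the relative interior of their common face. Near $t^\circ$, $\varphi$ is affine plus a PL function $\psi$ of two variables, and $\psi$ has different jumps on two opposite rays. A sum of univariate PL functions cannot have this property. By (7), $\psi$ is essential.

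For the second statement, write $\varphi=\sum\varphi_i$, where $\varphi_i$ is invariant along a subspace $L_i$ of codimension at most $\kappa$. Choose the sum with as few terms of codimension $\kappa$ as possible, and let $\varphi_1$ be one of them. By (7), $\varphi_1$ is essential on $\mathbb R^m/L_1$. Also $L_i\not\subset L_1$ for $i\ne1$, since otherwise two terms could be merged.

Choose $t^\circ\in L_1$ outside all jump hyperplanes of the $\varphi_i$ that do not contain $L_1$. Near $t^\circ$, each $\varphi_i$ is affine plus a PL function $\psi_i$ on $\mathbb R^m/L_1$, with $\psi_1=\varphi_1$. For $i\ne1$ and $v_i\in L_i\setminus L_1$, we have $\partial_{v_i}^2\psi_i=0$. If a product of derivatives annihilated $\sum\psi_i$, then its product with all the $\partial_{v_i}^2$ would annihilate $\varphi_1$. Thus $\sum\psi_i$ is essential. ∎

The argument with jumps also shows that, when $\mathcal C=\mathbb R^m$, $\kappa=1$ iff $\varphi$ is simple.

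### B. A Family of Densities

A corner allows us to change $Q$ independently at many points. We write $Q_0$ and $Q_\sigma$ for the functions (2) belonging to densities $p_0$ and $p_\sigma$.

(9) **Proposition:** *Let $\varphi$ have a corner of dimension $k$ at $t^\circ$, and let $\chi^\circ\in\operatorname{int}X$. Let $p_0$ be a compactly supported $C^\infty$ density, positive at $\chi^\circ+t^\circ$, with $Q_0$ finite on $X$. Fix an integer $\beta\ge0$. There are points $\chi_{lc}$, for $l\ge l_0$ and $1\le c\le n_l$, in a compact subset of $\operatorname{int}X$, with*
$$n_l\asymp 2^{kl}/l^2,\qquad \varepsilon_l=2^{-(k+1+\beta)l}/l,$$
*such that every choice of $\sigma_{lc}\in\{-1,0,1\}$ yields a $C^\beta$ density $p_\sigma$ satisfying*
$$\tfrac12p_0\le p_\sigma\le\tfrac32p_0,\qquad Q_\sigma(\chi_{lc})=Q_0(\chi_{lc})+\sigma_{lc}\varepsilon_l .$$
*If only finitely many $\sigma_{lc}$ are nonzero, then $p_\sigma$ is $C^\infty$.*

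Take a complete simplicial fan on whose cones $\psi$ is linear, and put $D=\prod_v\partial_v^2$, the product running over its rays. If $t'\ne0$ and $v$ is a ray of the smallest cone containing $t'$, then $\partial_v^2\psi=0$ near $t'$. Thus $D\psi$ is supported at the origin. It is nonzero because $\psi$ is essential.

Choose $g_0\in C_c^\infty((-\frac12,\frac12)^k)$ with $\langle D\psi,g_0\rangle=1$, and let $g=Dg_0$. Then $g$ integrates every affine function to zero. Moreover,
$$u(y)=\int\psi(t'-y)g(t')\,dt'$$
equals $1$ at the origin and vanishes for $|y|_\infty\ge\frac12$.

In a small neighborhood of $0\in\mathbb R^k$, choose disjoint slabs of width proportional to $l^{-2}$. In the $l$-th slab place $n_l$ disjoint cubes of side $s_l=2^{-l}$, with centers $y_{lc}$. Let $b$ be a smooth density concentrated near $0\in\mathbb R^{m-k}$; omit it if $k=m$. Writing $\xi=\chi^\circ+t^\circ+(\xi',\xi'')$, set
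$$
p_\sigma(\xi)=p_0(\xi)+b(\xi'')\sum_{l,c}\sigma_{lc}\frac{s_l^\beta}{l}\,g\Big(\frac{\xi'-y_{lc}}{s_l}\Big),
\qquad \chi_{lc}=\chi^\circ+(y_{lc},0).
$$
The terms have disjoint supports and integral zero, and their $C^\beta$ norms tend to zero. For large $l_0$, this gives the assertions about $p_\sigma$. For $\chi=\chi^\circ+(y,0)$ near $\chi^\circ$, the term $(l,c)$ adds $\sigma_{lc}\varepsilon_l\,u((y-y_{lc})/s_l)$ to $Q$. This gives the last formula. ∎

(10) **Corollary:** *For each $l$, let $\mathcal G_l$ be a family of functions which can be divided into at most $2^{n_l/2}$ classes, two members of a class differing by less than $\varepsilon_l$ at every $\chi_{lc}$. Choose the $\sigma_{lc}=\pm1$ independently and fairly. Almost surely, for all large $l$, no member of $\mathcal G_l$ is within $\varepsilon_l/2$ of $Q_\sigma$ on $X$.*

Each class can serve at most one of the $2^{n_l}$ sign vectors of level $l$. The probability that some class serves is therefore at most $2^{-n_l/2}$, and these numbers are summable. ∎

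### C. Counting Separable Programs

The coefficients in (3) are unrestricted, and the $g_j$ need not be bounded or Lipschitz. We normalize a program by means of its own solutions.

(11) **Proposition:** *Fix $R$ and a compact subset of $\operatorname{int}X$, and let $\chi_1,\dots,\chi_n$ lie in that subset. For small $\delta>0$, the values $f$ of separable programs of size at most $N$ with $|f|\le R$ on $X$ can be divided into*
$$\exp\Big(O\big((N\delta^{-1/2}+N^2)\log^2(2nN/\delta)\big)\Big)$$
*classes, within each of which the numbers $f(\chi_c)$ vary by $O(\delta)$.*

Add trivial constraints to make the size exactly $N$. For each $c$, choose a feasible $z_c$ with objective value $h_c\le f(\chi_c)+\delta$. Put
$$u_{jc}=(\ell_j,\ell'_j)(\chi_c,z_c)\in\mathbb R^2.$$
Form the vectors $(\chi_c,h_c,u_{1c},\dots,u_{Nc})$ and subtract their average, whose first components we denote by $\bar\chi,\bar h$.

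For each $j$, the centered $u_{jc}$ span a space of dimension $d_j\le2$. Choose among them a basis of maximal volume, and use it as coordinates. Let $K_j$ be the convex hull of the $u_{jc}$ in these coordinates. It lies in $[-1,1]^{d_j}$ and contains the unit vectors $e_i$. It also contains $-e_i/n$, because the $n$ points have average zero. Hence
$$\tfrac1{2n}[-1,1]^{d_j}\subset K_j\subset[-1,1]^{d_j}.$$

Call the resulting vectors $w_c$, and let $W$ be their linear span. We have $|w_c|=O(\sqrt N)$, and
$$
(*)\qquad (\chi,h,u_1,\dots,u_N)\in W\ \text{ and all }u_j\in K_j\quad\Longrightarrow\quad f(\bar\chi+\chi)\le\bar h+h .
$$
Indeed, such a point comes from an affine combination of the $(\chi_c,z_c)$. The combination satisfies the equations of (3). Its $j$-th pair is a convex combination of points in the epigraph of $g_j$, so it satisfies the inequalities too.

Record the following data:

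- the numbers $d_j$, and $\bar h$ to within $\delta$;
- the orthogonal projector onto $W$, to within $\delta/(n\sqrt N)$ in operator norm;
- each $K_j$, up to dilation by a factor $1+O(\delta)$.

By the Appendix, the number of possible records satisfies the stated bound.

Suppose that $f$ and $\tilde f$ have the same record. Then $w_c$ is within $O(\delta/n)$ of a point $w\in\tilde W$, and the $j$-th block of $w$ lies in $(1+O(\delta))\tilde K_j$. Divide $w$ by this factor and apply $(*)$ to the second program. We get $\tilde f(\chi)\le f(\chi_c)+O(\delta)$ at a point $\chi$ within $O(\delta)$ of $\chi_c$.

Convex functions bounded by $R$ on $X$ are uniformly Lipschitz on compact subsets of its interior. Therefore $\tilde f(\chi_c)\le f(\chi_c)+O(\delta)$. The reverse inequality follows by symmetry. ∎

(12) **Corollary:** *In the setting of (9), suppose that $\gamma_k=\frac{k}{k+1+\beta}-\frac12>0$. Then $N_1(\varepsilon)\ge\varepsilon^{-\gamma_k+o(1)}$ for almost every choice of signs. Moreover, for every $N$, some $C^\infty$ density $p_\sigma$ has $N_1(0)>N$.*

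The functions $Q_\sigma$ are uniformly bounded on $X$. Apply (11) at level $l$, taking for $\delta$ a small multiple of $\varepsilon_l$ and for the size
$$\lfloor c_0\,n_l\,\varepsilon_l^{1/2}/l^2\rfloor=\varepsilon_l^{-\gamma_k+o(1)}.$$
Since $n_l\varepsilon_l\to0$, there are at most $2^{n_l/2}$ classes when $c_0$ is small. The first assertion follows from (10), because $\varepsilon_l/\varepsilon_{l+1}$ is bounded. For the second, make the same count at one large level and set the other signs to zero. ∎

### D. The Classification

(13) **Theorem:** *The following conditions on $(M,q)$ are equivalent.*

*(i) The function $\varphi$ is simple.*

*(ii) For every distribution with finite mean, $Q$ is the value of a separable program.*

*(iii) For every compactly supported $C^\infty$ density and every polytope $X$ on which $Q$ is finite, $N_1(0)<\infty$.*

*When they hold, (1) is equivalent to a complete problem. When they fail, there are a continuous, compactly supported density and a polytope for which $N_1(\varepsilon)\ge\varepsilon^{-1/6+o(1)}$.*

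Assume (i). Each facet inequality $\pi t\ge0$ of $\mathcal C$ induces the linear constraint $\pi\chi\le\operatorname{ess\,inf}\pi\xi$. These constraints describe the domain of $Q$, and on it
$$Q(\chi)=a_0(E\xi-\chi)+\sum c_j\,E|a_j\xi-a_j\chi|.$$
Up to an affine term, this is the expected cost of a complete problem with rows $a_jT$ and right-hand sides $a_j\xi$. Thus (ii) holds, and (ii) implies (iii).

Suppose that $\varphi$ is not simple. By (8), it has a corner of dimension $2$. In the coordinates of that corner, choose a box $X=X'\times X''$ about the origin, so small that the corner formula holds on $t^\circ+X-X$. The last assertion is (12) with $k=2$, $\beta=0$ and $p_0$ supported in $t^\circ+X$.

To refute (iii), choose a small $v\in\mathbb R^2$ such that $\psi$ is linear near $v$ and near $-v$. For small $\vartheta>0$, put
$$X_n=\big(2^{-n}v+\vartheta2^{-n}[-1,1]^2\big)\times X''\subset X .$$
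If $n\ne n'$, then $\varphi$ is affine on $t^\circ+X_{n'}-X_n$. By (12), there is a $C^\infty$ density $p_n$ supported in $t^\circ+X_n$ whose recourse function $Q_n$ has no separable program of size $n$ on $X_n$.

Let $p=\sum w_np_n$, with positive weights that sum to one and decrease so rapidly that $p$ is $C^\infty$. On $X_n$, its recourse function is $w_nQ_n$ plus an affine function. A program of size $N$ on $X$ would therefore give one of size $N$ for every $Q_n$ on $X_n$. This is impossible. ∎

One may also try to replace (1) by several smaller recourse problems. Define a *$k$-block problem* to be
$$f(\chi)=\min_z\Big\{\ell_0(\chi,z)+\sum_{j=1}^NQ_j(\ell_j(\chi,z))\ \Big|\ (\chi,z)\in Z\Big\}.$$
Here the $\ell_j$ are affine, and $Z$ is a bounded polyhedron on which the objective is finite. Each $Q_j$ has the form (2) with at most $k$ rows, and has its own matrix, costs and distribution.

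(14) **Theorem:** *Let $\mathcal C=\mathbb R^m$ and $1\le k<\kappa$. For every $X$ there is a $0$-admissible density such that $Q$ does not agree on $X$ with the value of any $k$-block problem.*

We use the following standard consequence of Beck's discrepancy bound, obtained by repeatedly halving a large sample [15]. For every dimension $r$ there is a constant $C$ with this property: for every probability measure on $\mathbb R^r$ and every $K\ge2$, some list of at most $K$ points of its support has empirical measure within $C(\log K)^C/K$ of it on every orthant $\{w\le b\}$.

Extend $Q_j$ to the whole space by $Q_j(v)=E\max_i\pi_i(\xi-v)$. The objective is then Lipschitz. By Hoffman's bound, the distance to a nonempty polyhedron is at most a constant, depending only on its matrix, times the violation of its constraints. We can therefore replace the constraint $Z$ by a bound on $z$ and an exact penalty.

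Fix an integer $B$. Consider the problems in which all dimensions, numbers of terms and pieces, coefficients, bounds, penalties and values $|Q_j(0)|$ are at most $B$. Every problem is of this kind for some $B$. To specify $f$ within $O(\varepsilon)$, it suffices to give the linear data with $O(\log(1/\varepsilon))$ bits, and each $Q_j$ within $\varepsilon$ on a fixed ball.

For almost every $v$, $-\nabla Q_j(v)$ is the average of the $\pi_i$, weighted by the probabilities that they attain the maximum. These events are orthants in the variables $(\pi_l-\pi_i)\xi$. Hence some empirical recourse function $\tilde Q_j$ with at most $K$ scenarios makes $Q_j-\tilde Q_j$ Lipschitz with constant $\eta=O((\log K)^C/K)$.

Up to an additive constant, $\tilde Q_j$ can be specified within $\varepsilon$ by $O(K\log(1/\varepsilon))$ bits. In each scenario, normalize the largest intercept to zero, discard the pieces that are inactive on the ball, and round the others. The remainder is an $\eta$-Lipschitz function of at most $k$ variables, bounded at the origin. It requires $O((\eta/\varepsilon)^k+\log(1/\varepsilon))$ bits [10].

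With $K\asymp\varepsilon^{-k/(k+1)}$, the total is $\varepsilon^{-k/(k+1)-o(1)}$ bits. On the other hand, (8) and (9), with $\beta=0$ and $p_0$ positive near $X$, give $n_l=\varepsilon_l^{-\kappa/(\kappa+1)+o(1)}$. Apply (10) for each of the countably many $B$. ∎

## III. THE APPROXIMATING SEPARABLE PROGRAM

We now show that the count in (11) gives the correct exponent. Part of the curvature of $Q$ will be used to make certain nonconvex superpositions representable.

### A. Superpositions

(15) **Proposition:** *Let $d\in\{1,2\}$ and $r>0$. Let $\psi_1,\dots,\psi_j:\mathbb R\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R$ be $C^2$. Assume, componentwise, that $|\psi_i'|\le1$, $|\psi_i''|\le1/r$ and $|\nabla g|\le r$, and assume that $\|\nabla^2g\|\le1$. Then*
$$d(4j+1)|y|^2+g\Big(\sum_i\psi_i(y_i)\Big)$$
*is the value of a $d$-separable program of size $O(j^2)$.*

Take $d=1$. Both $2y+\psi_i(y)$ and $2y-\psi_i(y)$ are increasing bijections of $\mathbb R$. There is therefore a convex function $\Phi_i$ with
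$$\Phi_i'(2y+\psi_i(y))=2y-\psi_i(y).$$
Let $\Phi_i^*$ be its conjugate. Introduce variables $S_i,u_i,U_i$, put $\theta=\sum u_i$, and consider

$$
\begin{array}{ll}
\text{Minimize} & (4j+1)\sum S_i-j\sum U_i+\sum_{i<l}(u_i-u_l)^2+[\theta^2+g(\theta)]\\[3pt]
\text{subject to} & y_i^2/r\pm\psi_i(y_i)\le S_i/r\pm u_i,\\[3pt]
& \Phi_i(2y_i+u_i)+\Phi_i^*(2y_i-u_i)\le4S_i-U_i .
\end{array}
$$

The functions $y^2/r\pm\psi_i(y)$ and $\theta^2+g(\theta)$ are convex, so this program is separable.

Put $V_i=S_i-y_i^2$. The first constraints give $|u_i-\psi_i(y_i)|\le V_i/r$. By Fenchel's inequality, the second give $U_i-u_i^2\le4V_i$. Since $\sum_{i<l}(u_i-u_l)^2+\theta^2=j\sum u_i^2$, the objective is at least
$$(4j+1)|y|^2+\sum V_i+g(\theta)\ \ge\ (4j+1)|y|^2+g\Big(\sum\psi_i(y_i)\Big).$$
Equality holds at the feasible point $S_i=y_i^2$, $u_i=\psi_i(y_i)$, $U_i=u_i^2$.

For $d=2$, use one copy of the variables, constraints and first three sums for each component. Use a single last term $|\theta|^2+g(\theta)$. ∎

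### B. Functions with One Scale in Each Variable

(16) **Proposition:** *Fix $j$, $R\ge1$, $\tau\in(0,1)$ and constants $C_\alpha$. Let $0<s_1,\dots,s_j\le1$, put $s=\min s_i$ and $n=1/(s_1\cdots s_j)$, and let $\varepsilon\le a\le s^2$, with $\varepsilon$ small. Suppose that $f$ is smooth and*
$$|\partial^\alpha f|\le C_\alpha\,a\prod s_i^{-\alpha_i}\quad\text{on }[-R-3,R+3]^j .$$
*Then there are $\Lambda=O(\varepsilon^{-2\tau})$ and $\tilde f$, with $|\tilde f-f|=O(\varepsilon)$ on $[-R,R]^j$, such that $\Lambda|y|^2+\tilde f$ is the value of a separable program of size*
$$O\big(\varepsilon^{-j\tau}(1+n\sqrt a)\big).$$
*If also $na\le s$, the same holds with a $2$-separable program of size $O(\varepsilon^{-j\tau})$.*

**1. Cells.** Put $r_i=\varepsilon^\tau s_i$, $r=\varepsilon^\tau s$ and $\Delta=\varepsilon^\tau\sqrt a\le r$. Cover $[-R,R]^j$ by a grid of cells with sides $2r_i$. On a cell with center $c$, use the coordinates $x_i=(y_i-c_i)/r_i$. The *enlarged cell* is $|x|_\infty\le2$.

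On an enlarged cell, the Taylor polynomial of degree $\lceil1/\tau\rceil$ approximates $f$ within $O(\varepsilon)$. Its coefficients in $x$ are $O(a)$. Powers of linear forms span the polynomials, so we can write it as $\sum_lP_l(w_lx)$. Here the $w_l$ are finitely many fixed forms with $|w_l|_1\le\frac18$, and the univariate polynomials $P_l$ have coefficients $O(a)$.

**2. Groups and addresses.** Divide the cells into $3^j$ classes by their indices modulo $3$. Each class is an $n_1\times\dots\times n_j$ array, with $n_i\asymp1/r_i$. Its enlarged cells are separated by gaps of width $2r_i$.

Choose positive integers $b_j,\dots,b_1$, in this order, each as large as possible subject to $b_i\le n_i$ and $b_i\cdots b_j\le1/\Delta$. Cut the array into rectangular groups with at most $b_i$ cells in direction $i$. Either all $b_i=n_i$, or $\prod b_i>1/(2\Delta)$. The number of groups is thus
$$O\Big(1+\Delta\prod n_i\Big)=O(1+\varepsilon^{-j\tau}n\sqrt a).$$

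Put $\lambda_i=\Delta b_1\cdots b_{i-1}$. If $b_i=n_i$, then $\lambda_i\le1/n_i$. Otherwise $b_1=\dots=b_{i-1}=1$ and $\lambda_i=\Delta$. In both cases $\lambda_i=O(r_i)$. Give the cell with indices $0\le\mu_i<b_i$ in its group the *address* $\sum\lambda_i\mu_i$. Within a group, the addresses are distinct multiples of $\Delta$.

**3. One group.** On the $\mu_i$-th enlarged interval, define
$$\psi_{li}(y_i)=\lambda_i\mu_i+\Delta w_{li}x_i .$$
Interpolate smoothly across the gaps, and let $\psi_{li}$ become constant beyond the group. Then $\psi_{li}'=O(1)$ and $\psi_{li}''=O(1/r)$. On an enlarged cell, $\sum_i\psi_{li}(y_i)$ equals the address plus $\Delta w_lx$.

Within $\Delta/4$ of an address $\theta_0$, put $g_l(\theta)=P_l((\theta-\theta_0)/\Delta)$, using the polynomial of that cell. Cut it off smoothly within distance $\Delta/2$. Then
$$g_l=O(a),\qquad g_l'=O(\varepsilon^{-2\tau}r),\qquad g_l''=O(\varepsilon^{-2\tau}).$$

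Choose smooth functions $0\le e_i\le1$, with $e_i''=O(r^{-2})$, that vanish on the intervals of the group and equal $1$ outside the enlarged intervals. For a sufficiently large constant $C$, put
$$f_{\rm group}(y)=\sum_lg_l\Big(\sum_i\psi_{li}(y_i)\Big)-Ca\sum_ie_i(y_i).$$
This function is at most $f+O(\varepsilon)$ throughout $[-R,R]^j$. It is at least $f-O(\varepsilon)$ on the cells of the group.

Apply (15), after rescaling, to each $g_l$, and note that $ae_i''=O(\varepsilon^{-2\tau})$. For a suitable common $\Lambda=O(\varepsilon^{-2\tau})$, each $\Lambda|y|^2+f_{\rm group}$ has a separable program of size $O(1)$. Take for $\tilde f$ the maximum over all groups.

**4. Two variables.** Let $i_0$ be the largest index with $n_1\cdots n_{i_0}\le1/\Delta$. Encode the first $i_0$ indices completely in a second address, and treat the others as in step 2. If any others remain, the product of their $n_i$ is $O(\Delta r^{-1}\prod_{i=1}^j n_i)$. The number of groups becomes
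$$O\Big(1+\Delta^2r^{-1}\prod_{i=1}^j n_i\Big)=O(1+\varepsilon^{-j\tau}na/s).$$
Step 3 goes through with $g_l$ a function of the pair of addresses, cut off at scale $\Delta$ in both. ∎

### C. The Expected Recourse

(17) **Theorem:** *Let $\mathcal C=\mathbb R^m$, let $X$ be a polytope, and let $\gamma$ be given by (6). For every $\beta$-admissible density,*
$$N_1(\varepsilon)\le\varepsilon^{-\gamma-o(1)},\qquad N_2(\varepsilon)\le\varepsilon^{-o(1)} .$$
*If $\gamma>0$, some $\beta$-admissible density has $N_1(\varepsilon)=\varepsilon^{-\gamma+o(1)}$.*

The lower bound follows from (8) and (12), with $p_0$ positive near $X$.

For the upper bounds, we may assume that the normals $a_H$, $H\in\mathcal H$, span $\mathbb R^m$. Otherwise $\varphi$ is linear plus a function on a quotient space, and the density passes to an admissible density on that quotient. Fix a small $\tau>0$ and put $\rho=\varepsilon^{3\tau}$. We first treat a cube $Y=\chi_0+\rho[-1,1]^m$ with $\chi_0\in X$.

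**1. The part that is already separable.** Let $\Sigma$ be the union of the pairwise intersections of hyperplanes in $\mathcal H$. For a large constant $C$, choose a smooth function $0\le\omega\le1$ that equals $1$ within $C\rho$ of $\chi_0+\Sigma$ and vanishes beyond distance $2C\rho$. We can arrange that $\partial^\alpha\omega=O(\rho^{-|\alpha|})$. Splitting the density $p$ into $(1-\omega)p$ and $\omega p$ gives
$$Q=Q_{\rm far}+Q_{\rm near}.$$

The support of $\omega p$ lies in finitely many bounded tubes of radius $O(\rho)$ about flats of codimension two. Its volume is $O(\rho^2)$. Its section by any hyperplane has area $O(\rho)$, and its section by any smaller flat has measure $O(1)$.

If $\omega(\xi)<1$, then $\xi-Y$ meets at most one $H\in\mathcal H$. On that cube, $\varphi$ is affine plus, possibly, one term $\frac12J_H|a_Ht|$. Consequently
$$Q_{\rm far}(\chi)=\text{affine}+\sum_HR_H(a_H\chi)\quad\text{on }Y,$$
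with each $R_H$ convex.

The second derivative $R_H''(a_H\chi)$ is the integral of $(1-\omega)pJ_H$ over $\chi+H$. It is bounded below by a positive constant when $\rho$ is small. Indeed, $J_H$ is positive on an open cone in $H$, $p$ is bounded below on a ball of fixed radius about $\chi$, and $\omega$ removes only an area $O(\rho)$.

We can therefore subtract a fixed multiple of $\sum_H(a_H\chi)^2$ and keep every term convex. Since this form is positive definite, there is a constant $\eta>0$ such that

$$
(18)\qquad \rho^{-2}Q_{\rm far}(\chi_0+\rho y)-\eta|y|^2
$$

has a separable program of size $O(1)$ on $[-1,1]^m$.

**2. Mixed derivatives of the remainder.** Every PL function of $k$ variables is a difference of support functions of polytopes in $\mathbb R^k$. Support functions obey inclusion and exclusion, so triangulating these polytopes expresses it as a linear combination of support functions of simplices; see also [16]. Hence $\varphi$ is a linear function plus a linear combination of terms
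$$h(t)=\max(0,t_1,\dots,t_j),\qquad 1\le j\le\kappa,$$
each in its own linear coordinates.

For one such term, put $v_i=e_i$ for $1\le i\le j$ and $v_0=-\sum_{i=1}^j e_i$. Write $\partial_I=\prod_{i\in I}\partial_{v_i}$ for $I\subset\{0,\dots,j\}$. We regard $h$ as $\max(t_0,\dots,t_j)-t_0$ at $t_0=0$, so that $\partial_{v_i}$ becomes $\partial/\partial t_i$. Now
$$\max_i t_i=\int_{\mathbb R}\Big(1_{\{u>0\}}-\prod_i1_{\{t_i\le u\}}\Big)du .$$
Differentiation shows that, for $|I|\ge2$, $\partial_Ih$ is a constant multiple of surface measure on the cone where the $t_i$, $i\in I$, are equal and maximal. This cone has codimension $|I|-1$. For $|I|=1$, $\partial_Ih$ is bounded.

Define
$$G(y)=\rho^{-2}\int[h(\xi-\chi_0-\rho y)-h(\xi-\chi_0)]\,\omega(\xi)p(\xi)\,d\xi .$$
It depends on $j$ variables. On bounded sets,

$$
(19)\qquad G=O(\rho),\qquad \partial_{v_i}^{\beta}\partial_IG=O(\rho)\quad\text{for all }i\text{ and }I\ne\emptyset .
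$$

To see this, move the $\beta$ extra derivatives onto $\omega p$. Their cost $O(\rho^{-\beta})$ is cancelled by the change of scale. What remains is $\rho^{|I|-2}$ times a measure from step 1. That measure is $O(\rho^2)$, $O(\rho)$ or $O(1)$ according as $|I|=1$, $|I|=2$ or $|I|\ge3$. The bound on $G$ follows from the Lipschitz continuity of $h$.

**3. Decomposition by scales.** Take $K\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,\beta$. Let $S^i_s$ denote convolution along $v_i$ with $K(\cdot/s)/s$. Put $D^i_1=S^i_1$, and $D^i_s=S^i_s-S^i_{2s}$ for $s=\frac12,\frac14,\dots$. Then
$$G=\sum_{s_0,\dots,s_j}D^0_{s_0}\cdots D^j_{s_j}G .$$

Consider one term, relabeled so that $s_0$ is smallest. Any $j$ of the vectors $v_i$ are independent, so we may use $v_1,\dots,v_j$ as coordinate directions. Put
$$n=1/(s_1\cdots s_j),\qquad s=\min_{i\ge1}s_i,\qquad a=s_0^{1+\beta}/n .$$

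When $s_i<1$, the kernel of $D^i_{s_i}$ has vanishing moments of orders $0,\dots,\beta$. Integrate by parts once for each such $i\ge1$, and $1+\beta$ times for $i=0$ if $s_0<1$. By (19), the term is $O(\rho a)$. Each further derivative along $v_i$ can be placed on the kernel and costs $O(1/s_i)$. Thus the term, divided by $\rho$, satisfies the derivative bounds of (16).

Since $s_0\le s$, $1/n\le s$ and $s_0\le n^{-1/j}$, we have

$$
(20)\qquad a\le s^2,\qquad na\le s,\qquad n\le a^{-j/(j+1+\beta)}\le a^{-\kappa/(\kappa+1+\beta)} .
$$

Put $L=\log^{m+1}(1/\varepsilon)$. The terms with $a<\varepsilon$ have total magnitude $O(\rho\varepsilon L)$, and we discard them. There are $O(L)$ other terms. For each of them, (20) gives $n\sqrt a\le\varepsilon^{-\gamma}$.

Apply (16) to every retained term of every $h$, with its coefficient in $\varphi$. The quadratic forms added in this process have sum $O(\rho L\varepsilon^{-2\tau})|y|^2$. For small $\varepsilon$ this is at most $\eta|y|^2$, and the difference is a sum of squares of linear forms.

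Add that difference and the function (18), and undo the scaling. We obtain a separable program of size $\varepsilon^{-\gamma-O(\tau)}$ whose value $f_Y$ is within $\varepsilon$ of $Q$ on $Y$. The second part of (16) gives a $2$-separable program of size $\varepsilon^{-O(\tau)}$ in the same way. The constants in these exponents depend only on $m$.

**4. Joining the cubes.** Since $\xi$ has a density, $Q$ is differentiable. Put $\pi_0=\nabla Q(\chi_0)$ and $\vartheta=\eta\rho/(2m)$, and define
$$Q_Y(\chi)=\min_{\chi'\in Y}\{Q(\chi')+\pi_0(\chi-\chi')+\vartheta|\chi-\chi'|_1\}.$$
By the minimax theorem,
$$Q_Y(\chi)=\max_{|\pi-\pi_0|_\infty\le\vartheta}\Big\{\pi\chi+\min_{\chi'\in Y}[Q(\chi')-\pi\chi']\Big\}.$$

Both (18) and $Q_{\rm near}$ are convex, so $Q-\eta|\cdot|^2$ is convex on $Y$. For each $\pi$ in the maximum, the values of $Q(\chi')-\pi\chi'$ on the boundary of $Y$ therefore exceed its value at $\chi_0$. Its minimum over $Y$ is attained in the interior, and is thus global. It follows that $Q_Y\le Q$ everywhere, with equality wherever $|\nabla Q-\pi_0|_\infty\le\vartheta$.

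The gradients of $Q$ are bounded. Hence $O(\rho^{-m})$ centers $\chi_0\in X$ suffice to give $Q=\max_YQ_Y$ on $X$. Replace $Q(\chi')$ by $f_Y(\chi')$ in the definition of each $Q_Y$. This changes the maximum by at most $\varepsilon$. It yields a separable program of size $\varepsilon^{-\gamma-O(\tau)}$, or a $2$-separable one of size $\varepsilon^{-O(\tau)}$. As $\tau$ was arbitrary, the theorem follows. ∎

### D. Special Cases

**1. One activity covers all shortages.** Let $M=(I,-\mathbf 1)$, with costs $q_1,\dots,q_m,q_0$ of positive sum. Then
$$\varphi(t)=\sum_{i=1}^mq_it_i+\Big(\sum_{i=0}^mq_i\Big)\max(0,-t_1,\dots,-t_m).$$
By step 2 above, the full mixed derivative of the maximum is a nonzero point mass. No product of directional derivatives annihilates a point mass, so $\kappa=m$. Two rows and three recourse activities are thus enough to rule out a separable equivalent for some smooth density.

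**2. An edge with no parallel.** Let $\mathcal C=\mathbb R^m$ with $m\ge2$. Suppose that the dual polytope $\{\pi\mid\pi M\le q\}$ has dimension $m$ and has an edge parallel to no other edge. Then $\kappa=m$.

Indeed, on the hyperplane $H$ normal to that edge, $J_H$ is a positive multiple of the indicator of a pointed cone. If $\kappa<m$, then $J_H$ would be a sum of functions each invariant along a direction in $H$. A product of nontrivial difference operators would annihilate it. This is impossible, because its Laplace transform is nonzero on an open set.

For $\mathcal C=\mathbb R^m$, the results give the following table.

| Recourse | Distribution | Number of univariate terms |
|---|---|---|
| $\kappa=1$ | any, with finite mean | $O(1)$, exact |
| $\kappa=2$ | $0$-admissible, worst case | $\varepsilon^{-1/6+o(1)}$ |
| $\kappa\ge2$ | $0$-admissible, worst case | $\varepsilon^{-(\kappa-1)/(2\kappa+2)+o(1)}$ |
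| any $\kappa$ | $\beta$-admissible, $\beta\ge\kappa-1$ | at most $\varepsilon^{-o(1)}$ |

The exponent is below $\frac12$ in every dimension. For comparison, let $\varphi$ be nonlinear and the density admissible. Replacing the distribution by $K$ scenarios then requires $K\ge c\,\varepsilon^{-1/2}$, since along a suitable segment $Q$ is strongly convex while the approximation has $O(K)$ linear pieces.

These are statements about representation, not running time. Each univariate function counts as one term, however much data it holds, and the constants depend on the dimension. The programs of Section III have nonlinear separable constraints, so they need not be complete problems.

We have not proved the upper bound for distributions that are not admissible. Nor have we decided whether an exact separable equivalent must exist for independent components or for positive $C^\infty$ densities, or whether an exact $2$-separable equivalent always exists.

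## Appendix

The proof of (11) needs a version of Bronshtein's planar estimate [17] in which errors are measured by dilation about a point that may lie close to the boundary.

(1) **Lemma:** *For $n\ge1$ and small $\delta>0$, the compact convex sets $K$ with*
$$\tfrac1{2n}[-1,1]^2\subset K\subset[-1,1]^2$$
*can be divided into $\exp(O(\delta^{-1/2}\log^2(2n/\delta)))$ classes such that $K\subset(1+O(\delta))\tilde K$ whenever $K$ and $\tilde K$ are in the same class. The same holds in dimension one.*

It suffices to record the support function, with relative error $O(\delta)$, on the four sides of $[-1,1]^2$. On one side it is
$$H(p)=\max_{u\in K}(u_1+pu_2),\qquad |p|\le1 .$$
This function is convex and $1$-Lipschitz, and its values lie in $[1/(2n),2]$.

On either side of a minimizer, $H$ and $|H'|$ are monotone. Cut at the minimizer, where $H$ crosses a power of two, and where $|H'|$ crosses a power of two greater than $\delta/n$. This gives $O(\log(2n/\delta))$ intervals.

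On an interval with $|H'|\le2\delta/n$, the chord has error $O(\delta/n)$. On any other interval, we have $a\le H\le2a$ and $b\le|H'|\le2b$ for some $a,b>0$, so its length is at most $a/b$. Divide it into $O(\delta^{-1/2})$ parts, each of length at most $\sqrt\delta\,a/b$, in whose interiors the slope varies by at most $\sqrt\delta\,b$. On each part the chord has error at most $\delta a$.

Thus interpolation at $O(\delta^{-1/2}\log(2n/\delta))$ nodes gives relative error $O(\delta)$. Record the nodes and the values to within $\delta/n$. The interpolants are $1$-Lipschitz, so two with the same record differ by $O(\delta/n)$, which is again a relative error $O(\delta)$. Each node takes $O(\log(2n/\delta))$ bits. In dimension one, record the two endpoints. ∎
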